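# A cluster tree that can be learned uniformly over all graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which definitions of the cluster tree of a graphon can be learned from one sampled graph, with a guarantee that does not depend on the graphon. The tree of Eldridge, Belkin and Wang cannot. We construct one that can, and that agrees with theirs on every hierarchical graphon. For every measurable graphon, a polynomial-time algorithm recovers its merge heights with mean squared error $O(\varepsilon\log(1/\varepsilon))$, where $\varepsilon=d^{-1/2}+\eta$. Here $d$ is the degree scale, which may be a constant, and $\eta$ measures the proportion of edges altered by an adversary. We also show that a definition is uniformly learnable on a class of graphons exactly when it is uniformly continuous there in the cut norm, and that every such definition extends to one that is uniformly learnable on all graphons.

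## 1 Introduction

A statistical theory of clustering makes two choices. It says what the true clusters of a model are, and it gives a method that finds them in a sample. The first choice limits the second. If the true clusters can be changed by a feature too small to appear in the sample, then no method can promise any accuracy at any given sample size.

Eldridge, Belkin and Wang [10] made these choices for graphs sampled from a graphon. Their cluster tree is a continuum form of single linkage, encoded by a function of merge heights called the mergeon. They proved that it can be estimated consistently from dense graphs when the graphon is piecewise Lipschitz. They then asked what can be done for sparse graphs, and which other definitions of the ground truth can be treated. The second question matters because an arbitrarily thin bridge can change their tree completely.

This paper makes three contributions. First, we construct a cluster tree that is defined for every graphon, equals the tree of [10] whenever the graphon is itself hierarchical, and is Hölder continuous in the cut norm (Theorem 1). Its modulus of continuity is optimal up to a logarithm in the cut norm, and up to a constant in $L^2$. Second, we characterize the definitions of ground truth that can be learned uniformly, and show that each extends from its own class of graphons to all graphons (Theorem 2). Third, we show that our tree can be learned in polynomial time, at a polynomial rate, from sparse and adversarially corrupted graphs, with no assumption on the graphon (Theorem 3).

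**Related work.** Earlier guarantees for hierarchical graph clustering assume smoothness [10] or a planted hierarchy [8]. Arbitrary graphons can be estimated consistently from sparse graphs [4], but the worst-case rate is logarithmic even in the cut distance [13]. A polynomial rate for the tree therefore needs more than continuity.

The closest work in aim is that of Diao, Guillot, Khare and Rajaratnam [9], who propose cut-norm continuity as a model-free form of consistency for flat clustering. They establish it for several methods on subsets of graphon space defined by non-degeneracy conditions. For real-valued graph parameters, the equivalence of estimability and continuity is due to Borgs et al. [5]. One part of Theorem 2 is an analogue of their result, and another uses an extension argument in the tradition of Minty [20].

Our use of Grothendieck's inequality for sparse graphs follows Guédon and Vershynin [11]. Its use against adversarial edges appears in [18].

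**The metric setting.** Single linkage is stable under uniformly small changes of a finite metric [6], and its response to sparse changes is studied in [19]. Moulton and Steel [21] construct continuous retractions onto tree metrics, and exactness on ultrametrics is an axiom in [14]. A sampled graph differs from its graphon by a large amount in most entries, so we need stability in a much weaker norm, uniformly in the number of nodes.

Our construction borrows three ideas from this literature: comparing neighborhoods to find near-cliques [3], clustering separate layers and reconciling them from the bottom up [7], and the fusion penalty of convex clustering [12]. Here the layers are indexed by cluster size, and fusion makes their reconciliation continuous.

**Miscellany.** Proofs are in the appendices. The letters $C,c$ denote positive absolute constants. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. We set $\omega(t)=t\log(e/t)$ for $t\le1$ and $\omega(t)=1$ for $t>1$. This function is concave and nondecreasing.

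## 2 The graphon model

A *kernel* on a probability space $(\Omega,\mu)$ is a bounded measurable function $W$ on $\Omega^2$, with rows $W_x=W(x,\cdot)$. We write $\|\cdot\|$ for $L^2$ norms and
$$\|W\|_\square=\sup_{U,U'}\Big|\int_{U\times U'}W\Big|$$
for the cut norm. An $n\times n$ matrix is a kernel on $[n]$ with the uniform measure. A *graphon* is a symmetric $[0,1]$-valued kernel on $[0,1]$, taken modulo null sets. For a measure preserving map $\varphi$, the *relabeling* $W^\varphi$ is $W(\varphi(x),\varphi(y))$.

To sample a graph, fix $n\ge2$ and a known density $\rho\in[1/n,1]$, and put $d=n\rho$. Draw $S=(x_1,\dots,x_n)$ independently and uniformly, and join each pair $i\ne l$ independently with probability $\rho W(x_i,x_l)$. An adversary who sees everything may then add or delete up to $\eta nd$ edges. We observe only the resulting adjacency matrix $A$. The model of [10] is the case $\rho=1$, $\eta=0$.

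We write $W^S$ for the matrix $(W(x_i,x_l))_{i,l}$. When $W$ is a graphon on $[0,1]$, we put ones on its diagonal.

## 3 The stable cluster tree

**Mergeons.** In [10], a set of positive measure is *connected at level $\lambda$* unless it splits into two sets of positive measure with $W<\lambda$ almost everywhere between them. The clusters at level $\lambda$ are the essentially maximal sets that are connected at all lower levels. The mergeon $\mathrm{Mer}(W)$ is the graphon whose level set $\{\mathrm{Mer}(W)\ge\lambda\}$ is the union of the squares $U\times U$ over these clusters. It is shown in [10] that $\mathrm{Mer}(W^\varphi)=\mathrm{Mer}(W)^\varphi$.

The graphons that arise in this way are exactly those with
$$M(x,y)\ge M(x,z)\wedge M(z,y)\tag{1}$$
for almost every triple (Claim 3). We call them *mergeons*. On a finite space we require (1) for every triple. A mergeon is both a cluster tree with heights and a hierarchical random graph model. Examples include blockmodels with a constant probability between blocks and larger probabilities within them, and nested versions of these of any depth.

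**Clustering rules.** A definition of the ground truth assigns a tree to each graphon.

**Definition 1.** Let $\mathcal C$ be a nonempty class of graphons closed under relabeling. A *rule* on $\mathcal C$ is a map $\Phi$ from $\mathcal C$ to mergeons with $\Phi(W^\varphi)=\Phi(W)^\varphi$. It is

- *faithful* if it fixes every mergeon;
- *monotone* if $W\le W'$ implies $\Phi(W)\le\Phi(W')$;
- *stable* if it is uniformly continuous from the cut norm to $L^2$.

The rule Mer is faithful and monotone. Our first result is that a faithful rule can instead be stable.

**Theorem 1.** *There is a faithful rule $R$ on all graphons such that*
$$\|R(W)-R(W')\|^2\le C\,\omega\big(\|W-W'\|_\square\wedge\|W-W'\|^2\big)\qquad\text{for all }W,W'.$$

We call $R(W)$ the *stable mergeon* of $W$. Taking $W'$ to be a mergeon shows that $R(W)$ is close to every hierarchy that approximates $W$ in the cut norm. The next claim shows that little more can be asked.

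**Claim 1.** *Let $\Phi$ be a faithful rule on all graphons, and let $t>0$ be small enough.*

1. *$\Phi$ is not both monotone and stable.*
2. *There are $W,W'$ with $\|W-W'\|_\square=t$ and $\|\Phi(W)-\Phi(W')\|^2=t$.*
3. *There are $W,W'$ with $\|W-W'\|^2=t$ and $\|\Phi(W)-\Phi(W')\|^2\ge c\,\omega(t)$.*

## 4 Notions of consistency

**The risk.** The merge distortion of [10] is a maximum over pairs of nodes. It cannot in general be small at bounded degree, where a positive fraction of the nodes is isolated. We use the mean square. The *risk* of an estimator $\hat M=\hat M(A)$ for the rule $\Phi$ at $W$ is
$$\mathbb E\,\frac1{n(n-1)}\sum_{i\ne l}\big(\hat M_{il}-\Phi(W)(x_i,x_l)\big)^2 .$$
The target is the tree of the graphon itself, evaluated at the latent labels.

**Definition 2.** A rule on $\mathcal C$ is *uniformly learnable* if, for $\rho=1$ and $\eta=0$, there are estimators whose risk tends to zero as $n\to\infty$, uniformly over $\mathcal C$. It is *robustly learnable* if there are estimators whose risk tends to zero as $d\to\infty$ and $\eta\to0$, uniformly over $\mathcal C$, over $n$, and over adversaries.

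**Theorem 2.** *For a rule $\Phi$ on a class $\mathcal C$, the following are equivalent.*

*(a) $\Phi$ is uniformly learnable.*

*(b) $\Phi$ is stable.*

*(c) $\Phi$ extends to a stable rule on all graphons.*

*(d) $\Phi$ extends to a robustly learnable rule on all graphons.*

**Consistency and the original tree.** By Claim 1, neither Mer nor any other faithful monotone rule is uniformly learnable on all graphons. One can nevertheless keep Mer on a smooth class.

**Corollary 1.** *Let $\mathcal V$ be a family of graphons that is compact in the supremum norm, such as the piecewise Lipschitz graphons with a given constant and block partition. There is a faithful, robustly learnable rule on all graphons that equals* Mer *on $\mathcal V$.*

It is suggested in [10] that a bipartite graphon should be clustered through its operator square. Since $\|W^2-W'^2\|_\square\le2\|W-W'\|_\square$, the rule $W\mapsto R(W^2)$ is stable, and so robustly learnable on all graphons. On a complete bipartite graphon it returns the two sides.

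## 5 Consistent algorithms

Algorithm 1 below defines $R$ for every symmetric real kernel on a finite probability space. The rule on graphons is its continuous extension, and the estimator is the same map applied to the observed graph.

**Theorem 3.** *For every graphon $W$, all $n$ and $\rho$, and every adversary, the estimator $R(A/\rho)$ has risk at most*
$$C\,\omega\big(d^{-1/2}+\eta\big)$$
*for the rule $R$. It can be computed to any inverse polynomial accuracy in polynomial time.*

The dependence on $\eta$ is optimal up to the logarithm, whichever faithful rule is chosen.

**Claim 2.** *If $7/n^2\le\eta\le1$, every estimator of every faithful rule has worst-case risk at least $c\eta$.*

There is also evidence that the exponent of $d$ is optimal for efficient algorithms on dense graphs. Luo and Gao [17, Theorem 2 and Corollary 1] show that polynomials of degree $D$ have worst-case mean squared error at least $cD^{-4}n^{-1/2}$ on assortative blockmodels with $\lfloor\sqrt n\rfloor$ equal blocks and two edge probabilities. These models are mergeons, so their bound applies to every faithful rule.

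**Quantiles.** Let $(\Omega,\mu)$ be finite, with positive masses. For $f:\Omega\to[0,1]$, let $f^*(s)=\inf\{t\ge0:\mu(f>t)\le s\}$ be its decreasing rearrangement. For $0<a<b$ put
$$Q_{a,b}f=\frac1{b-a}\int_a^bf^*(s)\,ds=\int_0^1 1\wedge\Big(\frac{\mu(f>t)-a}{b-a}\Big)_+dt.\tag{2}$$
Scale $j$ concerns clusters of mass about $m_j=0.99^j$. We write $m=m_j$ when $j$ is fixed. Let $t_j=Q_{m_{j+1},m_j}$, so that $t_{-1}=0$, and define
$$\begin{aligned}\mathrm{slice}_jf&=(f\wedge t_jf-t_{j-1}f)_+,\\ \mathrm{trim}_jf&=(f\wedge Q_{.97m,.98m}f-Q_{1.02m,1.03m}f)_+,\\ \mathrm{vote}_jf&=Q_{.9m,.95m}f.\end{aligned}$$
The minimum is taken before the subtraction.

**Tables.** A *table* at scale $j$ is an array $Y(x,D)\in[0,1]$ with rows indexed by $\Omega$ and countably many columns, finitely many of them nonzero. A column records the heights to which points belong to one cluster. Rows have the norm $|Y(x)|^2=m\sum_DY(x,D)^2$, and $\|Y\|^2=\int|Y(x)|^2d\mu$. The *layer* of $Y$ is the kernel
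$$L(Y)(x,y)=\max_D\,Y(x,D)\wedge Y(y,D).$$
To form $\mathrm{tidy}_jY$, subtract from each row its second largest entry, take positive parts, and apply $\mathrm{trim}_j$ to each column.

**Algorithm 1 (the stable mergeon).** The input is a symmetric kernel $W$. Take $J$ with $m_J\le\min_x\mu(x)$, and let $\kappa_j=c_0/\sqrt{j+1}$ for a small absolute constant $c_0$.

*Step 1: denoise.* Let $\mathcal K$ be the compact convex set of kernels $\langle p(x),q(y)\rangle$, where $p,q$ take values in the unit ball of a Euclidean space. Let $F(W)$ be the $L^2$ projection of $W$ onto $\mathcal K$, and put $K=F(W)_+$.

*Step 2: cluster each scale.* For each $j=0,\dots,J$, set
$$B_z=\mathrm{slice}_jK_z,\qquad O(z,w)=B_z(w)\wedge B_w(z)\wedge\mathrm{vote}_j(B_z\wedge B_w),\qquad g(z)=\mathrm{vote}_jO_z .$$
Let $N_z$ be the support of $B_z$. Call $z$ *credible* if $g(z)>0$, and call two credible points $z,z'$ equivalent if $\mu(N_z\cap N_{z'})>m/2$. The table $Y_j$ has, for each equivalence class $D$, the column
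$$Y_j(x,D)=\mathrm{vote}_j\big[z\mapsto1_D(z)\,\big(g(z)\wedge B_z(x)\big)\big].$$

*Step 3: nest the scales.* For $j=J,\dots,0$, perform the following round.

1. Put $X=\mathrm{tidy}_jY_j$ and $\gamma=\kappa_jm^{-1/2}L(X)$.
2. Let $v(x)=(Y_0(x),\dots,Y_{j-1}(x))$, in the orthogonal sum of the row spaces. Replace these tables by the minimizer $v^+$ of
$$p\mapsto\int|p(x)-v(x)|^2+\iint\gamma(x,y)\,|p(x)-p(y)|.\tag{3}$$
3. Put $u=v-v^+$ and $e(x)=100|u(x)|/(\kappa_j\sqrt m)$. Set $X_j=\mathrm{tidy}_j\big((X-e)_+\big)$, where $e(x)$ is subtracted throughout row $x$.

*Return* $R(W)=1\wedge\sum_jL(X_j)$.

In Step 2 each point proposes a cluster of the given size, and points with compatible proposals vote on its shape. In Step 3 the members of a small cluster are pulled toward a common position among the larger clusters. A point pays for this movement with height in the small cluster, and we will see that all points with height left have arrived.

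## 6 Discussion

Uniform guarantees over all graphons are compatible with exact agreement on hierarchical models, provided that monotonicity is given up. When $W$ is far from every mergeon, $R(W)$ may be much coarser than $\mathrm{Mer}(W)$. Corollary 1 restores Mer on a chosen smooth class, but we prove no rate or running time for that rule. The constants in Algorithm 1 are large, and we do not claim that it is practical.

Two questions remain about the rates. We do not know whether the logarithm in Theorem 1 is needed for the cut norm, as it is for $L^2$. Nor do we know whether some faithful rule can be learned faster than $d^{-1/2}$ on all graphons with unlimited computation. The sparse exchangeable models mentioned in [10] also remain to be treated.

## A Technical details

When two instances of a construction are compared, $\delta Z$ denotes the difference between the two values of an object $Z$.

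### A.1 Mergeons

**Claim 3.** *For a graphon $M$, the following are equivalent: (i) $M=\mathrm{Mer}(W)$ for some $W$; (ii) $M$ is an $L^2$ limit of pullbacks of finite mergeons; (iii) $M$ satisfies (1) almost everywhere; (iv) $\mathrm{Mer}(M)=M$.*

*Proof.* Given (i), add $k^{-1}1_{U\times U}$ over the levels $1/k,2/k,\dots,1$ and the clusters $U$ of mass at least $1/k$ at each level. The sum is the pullback of a finite mergeon and is within $2/k$ of $M$ in $L^1$. This gives (ii), and (iii) follows by taking limits.

Assume (iii) and let $E=\{M\ge\lambda\}$. For almost every $(x,y)\in E$, the sections $E_x$ and $E_y$ agree modulo null sets. Group points by their sections. Almost every $x$ with a non-null section has $E_x$ essentially contained in its own group, which therefore has positive measure. By symmetry, $E$ is essentially a countable disjoint union of squares $U\times U$.

Each such $U$ is connected at level $\lambda$. Conversely, a set connected at every $\lambda'<\lambda$ lies in the side of one square at each such level. So $M\ge\lambda$ almost everywhere on its square, and it lies in one $U$. This is (iv), which implies (i). ∎

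On a finite space put $\|Y\|_G=\sup_{K\in\mathcal K}\langle Y,K\rangle$. Grothendieck's inequality [2] gives
$$\|Y\|_\square\le\|Y\|_G\le8\|Y\|_\square.$$
A finite mergeon is a nonnegative combination of kernels $1_{U\times U}$ and has diagonal at most 1, so it lies in $\mathcal K$. Hence
$$\|M-M'\|^2\le16\|M-M'\|_\square\tag{4}$$
for finite mergeons, and by Claim 3 for all mergeons.

### A.2 Quantiles

We use two facts. The first follows from the definition, and the second holds because rearrangement is an $L^2$ contraction.

**(Q1)** For $t\ge0$: if $Q_{a,b}f>t$ then $\mu(f>t)>a$, and if $Q_{a,b}f\le t$ then $\mu(f>t)<b$.

**(Q2)** $(b-a)|\delta Q_{a,b}f|^2\le\int_a^b|\delta f^*|^2$, and $\int_0^\infty|\delta f^*|^2\le\|\delta f\|^2$.

By (Q1), a nonzero $\mathrm{slice}_jf$ has support $\{f>t_{j-1}f\}$, of mass less than $m_{j-1}<1.02m$, and is maximal on a set of mass greater than $.99m$. Such a function is fixed by $\mathrm{trim}_j$.

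Similarly, the columns of $\mathrm{tidy}_jY$ have disjoint supports of mass less than $1.03m$, and each nonzero column is maximal on a set of mass greater than $.97m$. Also $\mathrm{tidy}_jY\le Y$, and equal rows of $Y$ remain equal.

**Claim 4.** *We have $\sum_j\|\delta\,\mathrm{slice}_jf\|^2\le C\|\delta f\|^2$. The maps $\mathrm{trim}_j$ and $\mathrm{tidy}_j$ are $C$-Lipschitz.*

*Proof.* First change $f$ with the thresholds held fixed. The intervals $[t_{j-1}f,t_jf]$ have disjoint interiors, so at each point the absolute changes in the slices sum to at most $|\delta f|$. Changing the thresholds then alters slice $j$ by at most $|\delta t_jf|+|\delta t_{j-1}f|$. The total difference vanishes outside a set of mass $Cm_j$. By (Q2) and the disjointness of the windows, $\sum_jm_j|\delta t_jf|^2\le C\|\delta f\|^2$. This proves the first statement, and the same argument applies to $\mathrm{trim}_j$.

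The row operation in $\mathrm{tidy}_j$ is 2-Lipschitz in the maximum norm and leaves at most one nonzero entry. It is therefore $2\sqrt2$-Lipschitz in the Euclidean norm. ∎

### A.3 Fusion

The objective (3) is strictly convex. Its optimality condition is
$$u(x)=v(x)-v^+(x)=\int\gamma(x,y)\,s(x,y)\,d\mu(y),\tag{5}$$
where $s$ is antisymmetric and $s(x,y)$ is a subgradient of the norm at $v^+(x)-v^+(y)$. In particular $|s|\le1$.

**Claim 5.** *The values of $v^+$ lie in the convex hull of those of $v$. If $v(x)=v(y)$ and $\gamma_x=\gamma_y$, then $v^+(x)=v^+(y)$. For two instances, with $\xi(x)=\int|\delta\gamma(x,y)|\,d\mu(y)$,*
$$\|\delta v^+\|^2+\|\delta u\|^2\le\|\delta v\|^2+2\|\xi\|\,\|\delta v^+\|.\tag{6}$$

*Proof.* Projecting onto the convex hull does not increase (3). Under the second hypothesis, neither does replacing $p(x)$ and $p(y)$ by their $\mu$-weighted mean. Uniqueness gives the first two statements.

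Write $\delta u=\int\gamma\,\delta s+\int(\delta\gamma)s'$. By antisymmetry and monotonicity of subgradients, the first term has nonnegative inner product with $\delta v^+$. Hence $\langle\delta u,\delta v^+\rangle\ge-\|\xi\|\|\delta v^+\|$. Now expand $\|\delta v\|^2=\|\delta v^++\delta u\|^2$. ∎

## B Proofs for the stable mergeon

For a symmetric $[0,1]$-valued kernel $K$ and any $J\ge0$, let $T_J(K)$ be the output of Steps 2 and 3. Once $m_{j-1}\le\min\mu$, the table $Y_j$ is zero and its round does nothing. So $T_J(K)$ has a common value $T(K)$ for all $J$ allowed in Algorithm 1, and $R(W)=T(F(W)_+)$.

### B.1 The output is a tree

**Claim 6.** *For credible $z,z'$, the mass of $N_z\cap N_{z'}$ is less than $.24m$ or greater than $.78m$. The relation in Step 2 is an equivalence relation with at most $2/m$ classes.*

*Proof.* Let $G_z\subset N_z$ be the support of $O_z$. By (Q1), $\mu(G_z)>.9m$, and $\mu(N_z\cap N_w)>.9m$ for each $w\in G_z$. In particular $\mu(N_z\setminus G_z)<.12m$.

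If $G_z$ and $G_{z'}$ are disjoint, the overlap is therefore less than $.24m$. If they share a point $w$, it exceeds $1.8m-\mu(N_w)>.78m$. Transitivity follows from $2(.78)-1.02>1/2$. Inequivalent points have disjoint sets $G_z$, which bounds the number of classes. ∎

**Claim 7.** *$T_J(K)$ is a mergeon.*

*Proof.* Consider a nonzero column of $X_j$. Let $h$ be the corresponding column of $X$, and let $U=\{h>e\}$. The column of $X_j$ is supported in $U$, so $\mu(U)>.97m$. For $x\in U$, (5) gives
$$\Big|\int\frac{h(x)\wedge h(y)}{h(x)}\,s(x,y)\,d\mu(y)\Big|=\frac{m\,e(x)}{100\,h(x)}<.01m.$$
The weight in this integral is 1 where $h$ is maximal and 0 where $h$ vanishes. It thus differs from $1_U$ on a set of mass less than $.12m$. Hence $|\int_Us(x,y)\,d\mu(y)|<.13m<\mu(U)/4$.

Let $I=\iint_{U^2}|v^+(x)-v^+(y)|$, and let $\bar v$ be the mean of $v^+$ on $U$. Then
$$\tfrac12I=\iint_{U^2}\langle s(x,y),v^+(x)-\bar v\rangle\le\tfrac14\mu(U)\int_U|v^+-\bar v|\le\tfrac14I.$$
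So $v^+$ is constant on $U$.

It follows that if $L(X_j)(x,y)>0$, then $x$ and $y$ have equal rows in all the remaining tables. By Claim 5 this persists in later rounds. So they have equal rows in $P=\sum_{i<j}L(X_i)$.

The layer $L=L(X_j)$ satisfies (1), since its columns are disjoint. Suppose inductively that $P$ does. If $L(x,z)$ and $L(z,y)$ are both positive, then $P$ is constant on the triple. If only $L(x,z)$ is positive, then $P(x,y)=P(z,y)=(P+L)(z,y)$, and the other one-sided case is symmetric. If both vanish, we use (1) for $P$. In each case $P+L$ satisfies (1). Taking the minimum with 1 preserves (1). ∎

### B.2 Mergeons are fixed

**Claim 8.** *If $M$ is a finite mergeon, then $T(M)=M$.*

*Proof.* In this proof, a cluster at level $\lambda\ge0$ is a nonempty set $\{M_z>\lambda\}$. By (1), these are the classes of the symmetric transitive relation $M>\lambda$, and any two clusters are nested or disjoint.

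*The tables.* Fix $j$. Call a cluster *medium* if its mass lies strictly between $m_{j+1}$ and $m_{j-1}$. Let $D$ be a maximal medium cluster. Two disjoint medium clusters do not fit in $D$, so those inside $D$ form a chain. Let $D_0$ be the smallest. Every cluster of mass greater than $m_{j+1}$ that meets $D$ contains $D_0$. Thus, for $z\in D$ and $z_0\in D_0$,
$$\mu(M_z>\lambda)>m_{j+1}\quad\Longrightarrow\quad\{M_z>\lambda\}=\{M_{z_0}>\lambda\}.\tag{7}$$
By (2) and (7), the thresholds $t_{j-1}M_z$ and $t_jM_z$ attain their maxima over $z\in D$, say $\alpha$ and $\beta$, at every point of $D_0$. By (Q1) and (7), all $z\in D_0$ have the same proposal
$$B_z=h_D:=\int_\alpha^\beta1\{M_{z_0}>\lambda\}\,d\lambda,\tag{8}$$
which equals $\beta-\alpha$ on $D_0$. Hence $g=\beta-\alpha$ on $D_0$.

The support of any nonzero $B_z$ is a medium cluster containing $z$. So each equivalence class lies in one maximal medium cluster. If $\beta>\alpha$, one class contains $D_0$. Its column is $h_D$, because $\mu(D_0)>.99m$ and $\mu(D\setminus D_0)<.03m$. A class inside $D\setminus D_0$ has a zero column. The nonzero columns of $Y_j$ are therefore the nonzero functions $h_D$.

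*The layers sum to $M$.* A *node* is a pair $(U,\lambda)$ with $U$ a cluster at level $\lambda$. Its *scale* is the least $j$ with $\lambda<\max_{z\in U}t_jM_z$. This lies in $\{0,\dots,J\}$, since $t_{-1}M_z=0$ and $t_JM_z=M(z,z)$.

The nodes occurring in (8), for $\alpha\le\lambda<\beta$, are medium by (Q1). So is every node of scale $j$. For a medium node we have $D_0\subset U\subset D$, so its scale is $j$ exactly when $\alpha\le\lambda<\beta$. Therefore $L(Y_j)(x,y)$ is the length of the set of levels at which $x$ and $y$ share a node of scale $j$. Summing gives $\sum_jL(Y_j)=M$.

*Step 3 changes nothing.* Suppose $x,y$ share a node $(U,\lambda)$ of scale $j$. A node at level $\lambda'\ge\lambda$ containing either point lies inside $U$, so has scale at least $j$. Hence a node of smaller scale contains both points or neither, and $v(x)=v(y)$. Since $\mathrm{tidy}_jY_j=Y_j$, the penalty in (3) vanishes at $v$. So $u=0$ and $X_j=Y_j$ in every round. ∎

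### B.3 Stability

Column labels do not affect the output. We may therefore permute them when comparing two runs.

**Claim 9.** *For two inputs $K,K'$, the columns produced by Step 2 can be labeled so that $\sum_j\|\delta Y_j\|^2\le C\|\delta K\|^2$.*

*Proof.* Fix a scale. By (Q2),
$$|\delta O(z,w)|\le|\delta B_z(w)|+|\delta B_w(z)|+Cm^{-1/2}\big(\|\delta B_z\|+\|\delta B_w\|\big).$$
The left side vanishes outside a symmetric set whose rows have mass at most $Cm$. So $\|\delta O\|\le C\|\delta B\|$, and (Q2) gives $m\|\delta g\|^2\le C\|\delta B\|^2$. The kernel $b(z,x)=g(z)\wedge B_z(x)$ has its rows supported in the sets $N_z$, so $\|\delta b\|\le C\|\delta B\|$.

Suppose the two equivalence relations agree on the points credible in both runs. Give two classes the same label when they share a point. Since $b_z=0$ when $z$ is not credible,
$$\sum_D\big|\delta\big(1_D(z)b(z,x)\big)\big|^2=|\delta b(z,x)|^2 .$$
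Then (Q2) gives $\|\delta Y_j\|\le C\|\delta B\|$. Claim 4 sums this over the scales.

The relations do agree when $K'$ is close enough to a given $K$. For $z$ credible in $K$, continuity gives $N_z\subset N'_z$, and then $\mu(N'_z\setminus N_z)<.03m$. Overlaps change by less than $.06m$, so Claim 6 applies.

Thus the bound holds between each $K$ and all points in some neighborhood of it, with an absolute constant. The distance between lists of tables, minimized over labelings, satisfies the triangle inequality. Chaining along the segment from $K$ to $K'$ gives the claim. ∎

**Claim 10.** *If rounds $J,\dots,0$ of Step 3 are run from two arbitrary lists of tables, then*
$$\Big\|\delta\sum_jL(X_j)\Big\|^2\le C(J+1)\sum_j\|\delta Y_j\|^2 .$$

*Proof.* If each of two tables has disjoint column supports of mass at most $2m$, then
$$|\delta L(X)(x,y)|\le m^{-1/2}\big(|\delta X(x)|+|\delta X(y)|\big)\,1_E(x,y),\tag{9}$$
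where $E$ is symmetric with rows of mass at most $4m$.

At the start of round $j$, let $a_j=\|\delta Y_j\|$ and $\Delta_j=\sum_{i\le j}\|\delta Y_i\|^2$, and set $\Delta_{-1}=0$. Let $u_j$ be the displacement in that round. By (9) and Claim 4, $\|\xi\|\le C_0\kappa_ja_j$ for an absolute constant $C_0$. Fix $c_0\le1$ with $2C_0^2c_0^2\le1$. Then (6) gives
$$\Delta_{j-1}+\|\delta u_j\|^2\le\Delta_j-a_j^2+2C_0\kappa_ja_j\sqrt{\Delta_{j-1}}\le\Delta_j-\frac{a_j^2}2+\frac{\Delta_{j-1}}{j+1}.$$
Multiplying by $j+1$ and summing, we obtain
$$\sum_j(j+1)\big(\|\delta u_j\|^2+a_j^2/2\big)\le(J+1)\Delta_J.$$
By Claim 4, $\|\delta X_j\|\le C(a_j+\|\delta u_j\|/\kappa_j)$. So $\sum_j\|\delta X_j\|^2\le C(J+1)\Delta_J$.

Finally, apply (9) to each $X_j$, with sets $E_j$. For every $x$,
$$\int\Big(\sum_jm_j^{-1/2}|\delta X_j(x)|\,1_{E_j}(x,y)\Big)^2d\mu(y)\le4\sum_{i,j}0.99^{|i-j|/2}|\delta X_i(x)||\delta X_j(x)|\le C\sum_j|\delta X_j(x)|^2.$$
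Integrate over $x$ and use symmetry. ∎

**Proof of Theorem 1.** Round $j$ adds a layer of norm at most $C\sqrt{m_j}$. By (5), it moves the remaining tables by at most $C\sqrt{m_j}$. Summing over $j>J$ and using Claim 10 gives
$$\|T(K)-T_J(K)\|^2\le C(J+1)m_J.\tag{10}$$
With Claims 9 and 10, this yields $\|\delta T(K)\|^2\le C(J+1)(\|\delta K\|^2+m_J)$ for every $J$. Choosing $m_J\asymp\|\delta K\|^2$, we get
$$\|\delta T(K)\|^2\le C\omega(\|\delta K\|^2).\tag{11}$$

As a projection onto a convex set, $F$ is 1-Lipschitz and satisfies
$$\|\delta F(W)\|^2\le\langle\delta W,\delta F(W)\rangle\le2\|\delta W\|_G\le16\|\delta W\|_\square.$$
It preserves symmetry by uniqueness, and it fixes mergeons. Together with Claims 7 and 8, this shows that on finite spaces $R$ maps symmetric real kernels to mergeons, fixes mergeons, and satisfies the stated bound.

Next, $R$ commutes with measure preserving maps between finite spaces. For $F$ this holds because averaging over fibers preserves $\mathcal K$. For (3), Claim 5 shows that the minimizer is constant on fibers. The other operations use only values and their distributions.

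Hence $R$ is well defined on graphons with finitely many measurable steps. These are dense in $L^2$, so $R$ extends by continuity, with the same bound, and commutes with relabeling. By Claim 3, the extension takes values in mergeons and fixes each of them. ∎

## C Sampling

### C.1 Claims

In Claims 11 and 12, $\Omega$ is finite and $S$ is an independent sample of size $n$ from $\mu$. The constants do not depend on $\Omega$. The first claim is a Grothendieck-norm relative of the cut-norm sampling theorem of [1], which has error $n^{-1/4}$.

**Claim 11.** *If $|Y|\le2$, then $\mathbb E\|Y^S\|_G\le\|Y\|_G+Cn^{-1/2}$. If $W$ is symmetric and $[0,1]$-valued, then $\mathbb E\|F(W^S)-F(W)^S\|^2\le Cn^{-1/2}$.*

**Claim 12.** *If $K$ is symmetric and $[0,1]$-valued, then $\mathbb E\|T(K^S)-T(K)^S\|^2\le Cn^{-1/2}\log n$.*

### C.2 Proofs

**Proof of Claim 11.** Let $I$ be a uniform subset of $[n]$ of size $\lfloor n/2\rfloor$. An average over distinct pairs equals the expected average over $I\times I^c$. So $\|Y^S\|_G$ is at most $4/n$ plus the mean Grothendieck norm of the block $I\times I^c$, with uniform measures on its sides. The rows and columns of this block are independent samples. It therefore suffices to sample one side at a time.

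For row and column measures $\mu$ and $\nu$, the norm is $\sup_q\int|Yq|\,d\mu$, where $Yq(x)=\int Y(x,y)q(y)\,d\nu(y)$ and $|q|\le1$. Let $\hat\mu$ be the empirical measure of $r$ sampled rows. For a standard Gaussian vector $\zeta$, put $f_\zeta=\langle\zeta,q\rangle$. Then $|Yq|=\sqrt{\pi/2}\;\mathbb E_\zeta|Yf_\zeta|$ and $\mathbb E_\zeta\|f_\zeta\|\le1$. Hence
$$\sup_q\int|Yq|\,d(\hat\mu-\mu)\le\sqrt{\pi/2}\,\sup_{\|f\|\le1}\int|Yf|\,d(\hat\mu-\mu).$$
By symmetrization and the contraction principle [15], the last supremum has expectation at most $2\,\mathbb E\|r^{-1}\sum_i\sigma_iY_{x_i}\|\le4/\sqrt r$, where the $\sigma_i$ are random signs. This proves the first statement.

Now take $Y=W-F(W)$. The projection inequality gives $\|Y\|_G=\langle Y,F(W)\rangle$. Since $F(W)^S\in\mathcal K$, the same inequality on the sample gives
$$\|F(W^S)-F(W)^S\|^2\le\langle Y^S,F(W^S)-F(W)^S\rangle\le\|Y^S\|_G-\langle Y^S,F(W)^S\rangle.$$
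The last inner product has mean $\|Y\|_G+O(1/n)$. Taking expectations finishes the proof. ∎

**Proof of Claim 12.** We may assume $n$ is large. Choose $J$ with $m_J\asymp n^{-1/2}$. By (10), it suffices to treat $T_J$. Hats denote objects computed on the sample, and a superscript $S$ denotes the restriction of a population object.

Let $\mathcal G$ be the event that, at every scale $j\le J$, each of the following sets has empirical mass within $.001m$ of its mass: the sets $N_{x_i}$, their pairwise intersections, and the column supports of the population tables $X$ and $X_j$. There are $O(n^2J)$ such sets. Each has mass at most $1.03m$ and depends on at most two sample points. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le Cn^2Je^{-c\sqrt n}$. Since the outputs are bounded, we may restrict all mean squares below to $\mathcal G$.

Let $Q$ be a quantile average used at scale $j$, and let $f$ be $[0,1]$-valued and depend on at most two sample points. Conditioning on those points, (2) and the binomial variance give
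$$\mathbb E|Q(f^S)-Qf|^2\le\frac C{m^2}\Big(\frac{\mathbb E\,\mu(f>0)}n+\frac1{n^2}\Big).\tag{12}$$

*Step 2.* Each row of $\hat B-B^S$ is bounded by the errors in its two thresholds and is supported on empirical mass at most $Cm$. By (12), $\|\hat B-B^S\|$ has mean square at most $C/(nm)$.

Suppose $i$ is credible in both runs. Then $\hat N_i$ and $\{l:x_l\in N_{x_i}\}$ are superlevel sets of the same row, with empirical masses between $.98m$ and $1.02m$. They therefore differ by mass at most $.04m$. Sample and population overlaps differ by less than $.1m$, and Claim 6 shows that the two equivalence relations agree on points credible in both.

We can now repeat the first two paragraphs of the proof of Claim 9 for the sample run and the restricted population run. The only new terms are the errors (12) in the three votes. Their mean squares, with the weights used there, are bounded as follows.

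- For $O$, the voted function has support of mass at most $Cm$, which gives $C/(nm)$.
- For $g$, the weight is $m$, which gives $m\cdot C/(nm^2)$.
- For $Y_j$, the weight is $m$, and the voted functions are supported on at most $2/m$ disjoint classes. This gives $C/(nm)+C/(nm)^2$.

Thus, with suitable labels, $\|\hat Y_j-Y_j^S\|$ has mean square at most $C/(nm_j)$.

*One round of Step 3.* Let $Z_j$ be the population list of tables at the start of round $j$. Run that round on the sample, starting from $Z_j^S$.

The row operation in $\mathrm{tidy}_j$ commutes with restriction. There are at most $2/m$ nonzero columns. After trimming, the difference in each is bounded by two threshold errors and is supported on empirical mass at most $Cm$. By (12), $\|\hat X-X^S\|$ has mean square at most $C/(nm)$. By (9), so does the norm of the function $\xi$ comparing $\hat\gamma$ with $\gamma^S$.

By (5), $(v^+)^S$ is the exact minimizer on the sample for the weights $\gamma^S$ and the input
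$$\tilde v(i)=v^+(x_i)+\frac1n\sum_l\gamma(x_i,x_l)\,s(x_i,x_l).$$
Since $\gamma\le m^{-1/2}$, we have $\mathbb E\|\tilde v-v^S\|^2\le C/(nm)$. Inequality (6) gives
$$\|\hat v^+-(v^+)^S\|\le\|\tilde v-v^S\|+2\|\xi\|.$$
So the error in the new list of tables has mean square at most $C/(nm)$, as does $\|\hat u-u^S\|$. Treating the second use of $\mathrm{tidy}_j$ by Claim 4 and the argument above, $\|\hat X_j-X_j^S\|$ has mean square at most $C(j+1)/(nm)$. By (9), the same bound holds for the layers.

*Combining the rounds.* Let $H_j$ be $\sum_{i>j}L(X_i)^S$ plus the layers obtained by running rounds $j,\dots,0$ on the sample from $Z_j^S$. By the preceding bounds and Claim 10, $\|H_j-H_{j-1}\|$ has mean square at most $C(j+1)/(nm_j)$. By the bounds for Step 2 and Claim 10, $\|T_J(K^S)-1\wedge H_J\|$ has mean square at most $C(J+1)/(nm_J)$. Also $1\wedge H_{-1}=T_J(K)^S$.

The square roots of these bounds are dominated by a geometric series. Hence the total mean square is at most $C(J+1)/(nm_J)\le Cn^{-1/2}\log n$. ∎

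**Proof of Theorem 3.** Let $A^0$ be the uncorrupted adjacency matrix, and condition on $S$. The off-diagonal sum of $A^0-\rho W^S$ over a fixed rectangle is a sum of independent centered variables bounded by 2, with variance at most $2\rho n^2$. Bernstein's inequality and a union bound over $4^n$ rectangles bound the expected maximum absolute sum by $C(\sqrt{\rho n^3}+n)$. The adversary changes $A^0/\rho$ by at most $2\eta$ in the cut norm. Therefore
$$\mathbb E\|A/\rho-W^S\|_\square\le Cd^{-1/2}+2\eta.\tag{13}$$

Choose a step graphon $W'$ with $\|W-W'\|\le1/n$, and regard it as a kernel on a finite space. Then (13) also holds with $W'^S$. The finite form of Theorem 1 and Jensen's inequality give
$$\mathbb E\|R(A/\rho)-R(W'^S)\|^2\le C\omega(d^{-1/2}+\eta).$$
Claims 11 and 12, together with (11), give
$$\mathbb E\|R(W'^S)-R(W')^S\|^2\le C\omega(n^{-1/2}).$$
Finally, $\|R(W')-R(W)\|^2\le C\omega(n^{-2})$. Since $d\le n$, the risk bound follows.

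For the running time, $J=O(\log n)$ and there are $O(n)$ columns in all. Step 1 is a convex quadratic program over a semidefinite-representable set. Step 2 uses sorting and rational arithmetic. Each round of Step 3 minimizes a strongly convex function. By Claims 9 and 10, numerical errors grow by at most polynomial factors. ∎

## D Learnable rules

**Proof of Theorem 2.** Clearly (d) implies (a).

*(a) implies (b).* Take a $[0,1]$-valued estimator on $n$ nodes with risk at most $r_n$ on $\mathcal C$. Let $\Psi(W)(x,y)$ be the average over $i\ne l$ of $\mathbb E[\hat M_{il}\mid x_i=x,\,x_l=y]$. Jensen's inequality gives $\|\Psi(W)-\Phi(W)\|^2\le r_n$.

An integral of $\Psi(W)$ over a rectangle is a finite sum of integrals of products, with one factor $W(x_a,x_b)$ or $1-W(x_a,x_b)$ for each pair of nodes. Replace $W$ by $W'$ one factor at a time. With the other variables fixed, the remaining factors form a $[0,1]$-valued function of $x_a$ times one of $x_b$. So each replacement costs at most $\|W-W'\|_\square$. Hence, with $C_n$ depending only on $n$,
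$$\|\Phi(W)-\Phi(W')\|_\square\le2\sqrt{r_n}+C_n\|W-W'\|_\square.$$
Since $r_n\to0$, stability follows from (4).

*(b) implies (c).* Choose a concave nondecreasing function $\theta$ with $\theta(0+)=\theta(0)=0$ such that $\|\Phi(W)-\Phi(W')\|^2\le\tau(W,W')$ on $\mathcal C$, where $\tau(W,W')=\theta(\|W-W'\|_\square)$. By concavity, $\tau$ satisfies the triangle inequality. For any graphons $W$ and $K$, put
$$\Lambda_W(K)=\sup_{V\in\mathcal C}\big(\|K-\Phi(V)\|^2-\tau(W,V)\big).$$
This is $\|K\|^2$ plus a continuous convex function. It has a unique minimizer $G(W)$ among graphons, and $\Lambda_W(K)\ge\Lambda_W(G(W))+\|K-G(W)\|^2$. Since $|\Lambda_W-\Lambda_{W'}|\le\tau(W,W')$, we get
$$\|G(W)-G(W')\|^2\le\tau(W,W').$$
If $W\in\mathcal C$, then $\Lambda_W(\Phi(W))=0$ and $\Lambda_W(K)\ge\|K-\Phi(W)\|^2$. So $G(W)=\Phi(W)$.

By uniqueness, $G$ commutes with invertible relabelings. For a general $\varphi$, choose invertible $\varphi_k$ with the same preimages as $\varphi$, modulo null sets, on dyadic intervals of length $2^{-k}$. Then $V^{\varphi_k}\to V^\varphi$ in $L^2$ for every graphon $V$. So $G$ commutes with $\varphi$ by continuity. By Theorem 1, $R\circ G$ is a stable rule extending $\Phi$.

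*(c) implies (d).* Let $\Phi$ be stable on all graphons. Regard a $[0,1]$-valued symmetric matrix as a step graphon on $n$ equal intervals. Its image under $\Phi$ is invariant under the doubling map applied within each interval. Since doubling is mixing, the image is again a matrix.

Let $\hat P$ be a $[0,1]$-valued symmetric matrix nearest to $A/\rho$ in the cut norm, and use the estimator $\Phi(\hat P)$. By (13) and stability, it is uniformly close to $\Phi(W^S)$ in mean square as $d\to\infty$ and $\eta\to0$. It remains to compare $\Phi(W^S)$ with $M^S$, where $M=\Phi(W)$.

Fix $\epsilon>0$. By the weak regularity lemma [16], $W$ and $M$ are within $\epsilon$ in the cut norm of step graphons on a common partition with at most $k=k(\epsilon)$ classes. By Claim 11 and step approximation, the restrictions of the two errors to $S$ have expected cut norm at most $C(\epsilon+n^{-1/2})$.

The empirical class frequencies are within $\sqrt{k/n}$ of the true ones in expected total variation. So there is a measure preserving $\varphi:[0,1]\to[n]$ for which $x$ and $x_{\varphi(x)}$ lie in the same class, except on a set of expected measure at most $\sqrt{k/n}$. Thus
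$$\mathbb E\|(W^S)^\varphi-W\|_\square+\mathbb E\|(M^S)^\varphi-M\|_\square\le C\big(\epsilon+\sqrt{k/n}\big).$$
By stability, $\Phi(W^S)^\varphi$ is close to $M$, and hence to $(M^S)^\varphi$, in expected cut norm. Letting $n\to\infty$ and then $\epsilon\to0$, we get $\mathbb E\|\Phi(W^S)-M^S\|_\square\to0$ uniformly in $W$. Both matrices are almost surely mergeons, so (4) completes the proof. ∎

**Proof of Corollary 1.** By Theorem 2, it suffices to show that Mer is stable on the class of all mergeons and all relabelings of members of $\mathcal V$. Let $W_k,W'_k$ be in this class, with $\|W_k-W'_k\|_\square\to0$. By (4), it suffices to find a subsequence along which their mergeons approach each other in the cut norm.

By its definition, Mer is 1-Lipschitz in the supremum norm. Using compactness, we may assume that each sequence either consists of mergeons or consists of relabelings of one graphon. If both consist of mergeons, we are done. If $W_k=V^{\varphi_k}$ and the $W'_k$ are mergeons, Theorem 1 gives $\|R(V)-V\|_\square=\|R(W_k)-W_k\|_\square\to0$. Then $V$ is a mergeon, and we are again done.

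Otherwise $W_k=V^{\varphi_k}$ and $W'_k=V'^{\varphi'_k}$. Along a subsequence, the laws $\pi_k$ of $(\varphi_k,\varphi'_k)$ converge weakly to a coupling $\pi$ of two uniform measures. For continuous $p,q$,
$$\iint\big(V(x,y)-V'(x',y')\big)\,p(x,x')\,q(y,y')\,d\pi_k\,d\pi_k\to0.$$
The marginals are fixed, so approximating $V$ and $V'$ in $L^2$ by continuous functions lets us pass to the limit. Hence $V(x,y)=V'(x',y')$ almost everywhere for $\pi\otimes\pi$.

The coupling $\pi$ is the law of a pair of relabelings, and Mer commutes with relabeling. So the same identity holds for $\mathrm{Mer}(V)$ and $\mathrm{Mer}(V')$. A second approximation by continuous functions gives $\|\mathrm{Mer}(W_k)-\mathrm{Mer}(W'_k)\|\to0$. ∎

## E Lower bounds

**Proof of Claim 1.** *Part 1.* The graphon $W=1\{|x-y|\le t\}$ dominates the mergeon $1_{I\times I}$ for every interval $I$ of length $t$. If $\Phi$ is monotone, then $\Phi(W)=1$ on a chain of overlapping squares whose sides cover $[0,1]$. By (1), $\Phi(W)=1$ almost everywhere. But $\Phi(0)=0$ and $\|W\|_\square\le2t$.

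*Part 2.* Take $W=1_{[0,\sqrt t]^2}$ and $W'=0$.

*Part 3.* Let $N=\lfloor\frac1{20}\log(1/t)\rfloor$, $J=2N$ and $\beta=Nt\,4^{J-1}$. For small $t$ we have $\beta\le4^{-J}N^{-2}$. Take disjoint sets $U_1,\dots,U_J,U$ with $\mu(U_j)=4^{-j}$ and $\mu(U)=\beta$. Let $f$ equal $\lambda_j=2^{j-J}$ on $U_j$, 1 on $U$, and 0 elsewhere.

Put $W_N(x,y)=f(x)\wedge f(y)$. Obtain $W_0$ from it by setting the entries between $U$ and its complement to zero. Both are mergeons. Let $W_0,\dots,W_N$ be equally spaced on the segment between them. Since $\lambda_j^2\mu(U_j)=4^{-J}$, consecutive terms have squared distance $2\beta J4^{-J}/N^2=t$.

Let $M_r=\Phi(W_r)$, and suppose for a contradiction that
$$\|M_r-M_{r-1}\|^2\le\beta4^{-J}/512=Nt/2048\qquad\text{for all }r.\tag{14}$$
Then $\|M_r-W_0\|^2\le4^{-2J}/512$. For $i<j$, it follows that $M_r<\frac34\lambda_i$ on at most a $1/32$ fraction of $U_i\times U_j$.

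Let $\chi(s)=1\wedge(4s-2)_+$. For $x\in U$, let $p_{r,j}(x)$ be the mean of $\chi(M_r(x,w)/\lambda_j)$ over $w\in U_j$. If $M_r(x,w)>\lambda_j/2\ge\lambda_i$ and $M_r(x,w')<\frac34\lambda_i$, then (1) forces $M_r(w,w')<\frac34\lambda_i$. So, for almost every $x\in U$,
$$p_{r,j}(x)\,\big(1-p_{r,i}(x)\big)\le1/32\qquad(i<j).$$
At each time $r$, at most one of the $2N$ coordinates can therefore lie in $[1/4,3/4]$.

All coordinates start at 0 and end at 1. At least $N$ of them never lie in that interval, and each of these jumps by at least $1/2$ at some step. Since $\chi$ is 4-Lipschitz,
$$\frac N4\le\sum_{r,j}|p_{r,j}(x)-p_{r-1,j}(x)|^2\le16\cdot4^J\sum_r\|(M_r-M_{r-1})_x\|^2 .$$
Integrating over $U$ contradicts (14). Hence some step has squared size greater than $Nt/2048\ge c\,\omega(t)$. ∎

**Proof of Claim 2.** Let $a^2=\eta/7$, so that $na\ge1$. Compare the mergeons $0$ and $1_{[0,a]^2}$, with an adversary who deletes every edge whenever the budget allows.

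Under the second graphon, given $x_i,x_l\in[0,a]$, the expected number of edges is at most $\rho(1+2na+n^2a^2/2)\le\eta nd/2$. So the observed graph is empty with conditional probability at least $1/2$.

Let $\hat M$ be the output on the empty graph. The two risks are at least the averages over pairs of $\mathbb E\hat M_{il}^2$ and $\frac{a^2}2\mathbb E(1-\hat M_{il})^2$, respectively. Their sum is at least $a^2/4=\eta/28$. ∎
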